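# Asymptotic Optimality of Prediction-Powered Adaptive Shrinkage via the Laplace Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-Powered Adaptive Shrinkage (`PAS`; Li & Ignatiadis, 2025) estimates many means from a few labels and many machine learning (ML) predictions. Its main guarantee is that minimizing an unbiased risk estimate performs, in the limit, as well as the best shrinkage level. We give a short proof of this guarantee. The part of the risk estimate's error that varies with the shrinkage level is a Laplace transform, so a single integral bounds it at every level. The ordinary law of large numbers and dominated convergence then finish the argument, with no sorting, martingales, maximal inequalities or covering. The proof needs two moments instead of four and is uniform over sample sizes. It also covers unbounded power-tuning parameters, for which a lemma in the original argument can fail.

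## 1. Introduction

Many studies have cheap predictions for every unit but reliable labels for only a few. Prediction-Powered Inference (PPI; Angelopoulos et al., 2023a) and its power-tuned version (Angelopoulos et al., 2023b) combine the two into an unbiased estimate of a mean. When many means are estimated together, empirical Bayes shrinkage can lower the error further.

The `PAS` estimator of Li & Ignatiadis (2025) shrinks each power-tuned estimate toward the average prediction for its problem. One parameter $\omega$ sets the amount of shrinkage, and it is chosen by minimizing the Correlation-aware Unbiased Risk Estimate (CURE). Their main result, Theorem 5.2, says that this choice asymptotically matches the Bayes risk of the best $\omega$. The difficulty is that tuning and estimation use the same data, so the error of CURE must be controlled at all $\omega$ simultaneously.

In this paper, we obtain that control from the formula

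$$
\frac{v}{\omega+v}=\int_0^\infty e^{-\omega t}\,v e^{-vt}\,dt,\qquad v>0. \tag{1}
$$

On the right, $\omega$ appears only in a factor that is at most one and is shared by all problems. Our contributions are:

1. We give a self-contained proof of the optimality theorem for `PAS` and of the uniform consistency of CURE. Its only concentration step is the variance formula for an average of bounded variables.

2. The same proof gives a stronger statement. Second moments suffice, the remainder does not depend on the sample sizes, and the competing $\omega$ may be chosen with knowledge of the realized loss.

3. We show by an example with bounded data that the fourth-moment lemma in the original proof does not hold under the stated hypotheses. Our argument shows that the theorem is nevertheless true.

## 2. Preliminaries and Notation

### 2.1. The Compound Model

We work in the model of Li & Ignatiadis (2025). There are $m$ problems and a fixed predictor $f$. Problem $j$ has labeled data $(X_{ij},Y_{ij})_{i=1}^{n_j}$ and unlabeled covariates $(\tilde X_{ij})_{i=1}^{N_j}$. The sample sizes $n_j,N_j\ge1$ are deterministic and arbitrary. We allow $N_j=\infty$, in which case averages over unlabeled data are read as conditional means.

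**Assumption 2.1 (Prior).** The latent variables $\boldsymbol\eta=(\eta_1,\dots,\eta_m)$ are iid. Given $\boldsymbol\eta$, the $m$ datasets are independent, and the law of an observation from problem $j$ is a fixed function of $\eta_j$.

**Assumption 2.2 (Sampling).** Given $\boldsymbol\eta$, the pairs $(f(X_{ij}),Y_{ij})$ in problem $j$ are iid with means $(\mu_j,\theta_j)$, finite variances $(\tau_j^2,\sigma_j^2)$ and covariance $\gamma_j$. The predictions $f(\tilde X_{ij})$ are conditionally iid copies of $f(X_{1j})$, independent of the labeled data.

As in the original theorem, $\tau_j^2,\sigma_j^2,\gamma_j$ are available to the estimator. We write $\mathbb E_{\boldsymbol\eta}$ for expectation given $\boldsymbol\eta$, and $\mathbb E$ for expectation over both the data and the prior. The loss and Bayes risk of an estimator are

$$
\ell_m(\hat{\boldsymbol\theta}):=\frac1m\sum_{j=1}^m(\hat\theta_j-\theta_j)^2,\qquad
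\mathcal B_m(\hat{\boldsymbol\theta}):=\mathbb E\big[\ell_m(\hat{\boldsymbol\theta})\big].
$$

### 2.2. The Two Stages of PAS

**Power tuning.** Let $\bar Y_j$, $\bar Z_j^f$ and $\tilde Z_j^f$ be the averages over $i$ of $Y_{ij}$, $f(X_{ij})$ and $f(\tilde X_{ij})$. Put $\beta_j:=\gamma_j/\tau_j^2$, with $\beta_j:=0$ if $\tau_j=0$. The power-tuned (PT) estimator

$$
\hat\theta_j^{\mathrm{PT}}:=\bar Y_j+\lambda_j^*(\tilde Z_j^f-\bar Z_j^f),\qquad
\lambda_j^*:=\frac{\beta_j}{1+n_j/N_j},
$$

has conditional mean $\theta_j$. We set

$$
v_j:=\mathrm{Var}_{\boldsymbol\eta}\big[\hat\theta_j^{\mathrm{PT}}\big],\qquad
\tilde\gamma_j:=\mathrm{Cov}_{\boldsymbol\eta}\big[\hat\theta_j^{\mathrm{PT}},\tilde Z_j^f\big].
$$

**Adaptive shrinkage.** For $\omega\in[0,\infty]$, let $b_j(\omega):=v_j/(\omega+v_j)$, taken to be $0$ if $v_j=0$ or $\omega=\infty$. In the notation of Li & Ignatiadis, $v_j=\tilde\sigma_j^2$ and $b_j=1-\omega_j$. With $d_j:=\hat\theta_j^{\mathrm{PT}}-\tilde Z_j^f$, their estimator and risk estimate are

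$$
\begin{aligned}
\hat\theta^{\mathrm{PAS}}_{j,\omega}&:=\hat\theta_j^{\mathrm{PT}}-b_j(\omega)\,d_j,\\
\mathrm{CURE}(\omega)&:=\frac1m\sum_{j=1}^m\Big[v_j-2b_j(\omega)(v_j-\tilde\gamma_j)+b_j(\omega)^2d_j^2\Big].
\end{aligned} \tag{2}
$$

We abbreviate $\ell_m(\omega):=\ell_m(\hat{\boldsymbol\theta}^{\mathrm{PAS}}_\omega)$ and let $\hat\omega$ be any measurable minimizer of CURE on $[0,\infty]$. CURE is continuous on this compact interval. Hence the minimum is attained, and any minimizer over $[0,\infty)$ is also a valid choice.

The parameter $\lambda_j^*$ is random under the prior, and it can be unbounded even when the data are bounded.

**Example 2.3 (A timid predictor).** Let $\eta_j\sim\mathcal U(0,1)$, $n_j=N_j=1$ and $f(x)=x$. Given $\eta_j$, let $Y$ be a uniform random sign and let $X=RY$. Here $R$ is conditionally independent of $Y$, equals $1$ with probability $\eta_j^2$, and equals $\eta_j$ otherwise. All outcomes and predictions lie in $[-1,1]$, yet $\mathbb E[(\hat\theta_j^{\mathrm{PT}})^4]=\infty$ (see Appendix A).

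## 3. Guiding Principle & Prior Work

We explain our approach and its relation to earlier proofs in a stylized model. Suppose that $(v_j,\xi_j)$ are iid with $v_j>0$, $\mathbb E|\xi_j|<\infty$ and $\mathbb E[\xi_j\mid v_j]=0$. The goal is to show that $\mathbb E\sup_\omega|G_m(\omega)|\to0$, where

$$
G_m(\omega):=\frac1m\sum_{j=1}^m\frac{v_j}{\omega+v_j}\,\xi_j .
$$

**Ordering and martingales.** The standard argument sorts the problems by $v_j$ and enlarges the family of weights to all monotone sequences. Summation by parts then gives a maximum of partial sums, which is bounded by Doob's inequality. This route builds on Li (1986) and was developed for heteroscedastic means by Xie et al. (2012; 2016). It is the closest earlier work, and Li & Ignatiadis (2025) apply it to three separate error terms. When the $\xi_j$ have bounded second moments, it gives the rate $m^{-1/2}$ over all monotone weights. Neither the rate nor the larger family is part of the theorem considered here, and we do not claim them.

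**General uniform laws.** Abadie & Kasy (2019) prove uniform loss consistency for regularized estimators of many means. Kwon (2025) treats matrix-valued shrinkage by proving a uniform law of large numbers and then checking uniform integrability. His stated conditions include bounded fourth moments of the unshrunk estimators and variances bounded away from zero, and both can fail in our setting. For Gaussian noise, Brown et al. (2018) handle two-way layouts through moments of quadratic forms, and Barnhard (2026) gives oracle inequalities for smooth nonlinear classes.

**One integral in place of the supremum.** Our route is to apply (1) and discard the factor $e^{-\omega t}$:

$$
\mathbb E\sup_\omega|G_m(\omega)|\le\int_0^\infty\mathbb E\bigg|\frac1m\sum_{j=1}^m v_je^{-v_jt}\xi_j\bigg|\,dt .
$$

For each $t>0$, the integrand tends to zero by the law of large numbers. It is at most $\mathbb E[v_1e^{-v_1t}|\xi_1|]$, whose integral is $\mathbb E|\xi_1|$. Dominated convergence therefore settles the stylized model. The only further estimates needed for `PAS` account for unequal sample sizes.

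The ingredients are classical. Formula (1) is the scalar case of writing a resolvent as the Laplace transform of a semigroup. The truncation in Lemma B.1 is the textbook proof of the weak law of large numbers. The passage from uniform consistency to optimality is the usual comparison for minimizers, used also by Xie et al. (2012) and Li & Ignatiadis (2025). What we add is the use of (1) to remove the supremum, which we have not seen in this literature.

## 4. Asymptotic Optimality

We first state that CURE tracks the loss at all shrinkage levels at once.

**Proposition 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, with $\mathbb E[Y_{ij}^2]<\infty$ and $\mathbb E[f(X_{ij})^2]<\infty$. There is a sequence $\varepsilon_m\to0$, not depending on the sample sizes, such that*

$$
\mathbb E\bigg[\sup_{\omega\in[0,\infty]}\big|\mathrm{CURE}(\omega)-\ell_m(\omega)\big|\bigg]\le\varepsilon_m .
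$$

The optimality of `PAS` follows.

**Theorem 4.2.** *Under the assumptions of Proposition 4.1,*

$$
\mathcal B_m\big(\hat{\boldsymbol\theta}^{\mathrm{PAS}}_{\hat\omega}\big)
\le\mathbb E\Big[\min_{\omega\in[0,\infty]}\ell_m(\omega)\Big]+2\varepsilon_m
\le\inf_{\omega\ge0}\mathcal B_m\big(\hat{\boldsymbol\theta}^{\mathrm{PAS}}_{\omega}\big)+2\varepsilon_m .
$$

*In particular,*

$$
\mathcal B_m\big(\hat{\boldsymbol\theta}^{\mathrm{PAS}}_{\hat\omega}\big)\le\min\Big\{\mathcal B_m\big(\tilde{\boldsymbol Z}^f\big),\,\mathcal B_m\big(\hat{\boldsymbol\theta}^{\mathrm{PT}}\big)\Big\}+2\varepsilon_m .
$$

Both results are proved in Appendix B. Since finite fourth moments imply finite second moments, they contain Proposition 5.1 and Theorem 5.2 of Li & Ignatiadis (2025). No upper or lower bound is imposed on $v_j$ or $\lambda_j^*$, and the sample sizes may change with $m$. Independence across problems enters only through one variance calculation, so pairwise independence given $\boldsymbol\eta$ would suffice.

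## 5. Conclusion

The asymptotic optimality of `PAS` follows from a law of large numbers for scalar averages. Uniformity in the tuning parameter comes from the Laplace representation of the shrinkage weights, before any probability is used. This is why the argument needs only second moments and no maximal inequality. A natural next question is whether the same representation shortens the analysis when the variances are estimated.

## Appendix A. Details on the Timid Predictor

This appendix is not used in the proofs. In Example 2.3, we have $\mu_j=\theta_j=0$, $\gamma_j=\mathbb E_{\boldsymbol\eta}[R]\ge\eta_j$ and $\tau_j^2=\mathbb E_{\boldsymbol\eta}[R^2]\le2\eta_j^2$. Hence $\lambda_j^*\ge1/(4\eta_j)$. Given $\boldsymbol\eta$ and $\tilde X_{1j}$, the PT estimator has mean $\lambda_j^*\tilde X_{1j}$. By Jensen's inequality,

$$
\mathbb E_{\boldsymbol\eta}\big[(\hat\theta_j^{\mathrm{PT}})^4\big]\ge(\lambda_j^*)^4\,\mathbb E_{\boldsymbol\eta}\big[\tilde X_{1j}^4\big]\ge\frac{\eta_j^2}{(4\eta_j)^4}=\frac1{256\,\eta_j^2},
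$$

which is not integrable over $(0,1)$.

Lemma F.1 of Li & Ignatiadis (2025) asserts that this fourth moment is finite whenever those of $Y_{ij}$ and $f(X_{ij})$ are. Its proof moves $\lambda_j^*$ outside an expectation over the prior. That step can be justified when $\lambda_j^*$ is bounded, but the example shows that the lemma fails in general.

## Appendix B. Proofs of the Main Results

### B.1. Proof of Proposition 4.1

Write $e_j:=\hat\theta_j^{\mathrm{PT}}-\theta_j$, so that $\mathbb E_{\boldsymbol\eta}[e_j]=0$ and $\mathbb E_{\boldsymbol\eta}[e_j^2]=v_j$. We first check that unequal sample sizes do not affect the law of large numbers.

**Lemma B.1.** *There are a function $s\ge0$ and a sequence $\delta_m\to0$, neither depending on the sample sizes, with the following properties.*

*(a) The variables $s_j:=s(\eta_j)$ satisfy $\mathbb E[s_j^2]<\infty$, $v_j\le s_j^2$ and $\mathbb E_{\boldsymbol\eta}[d_j^2]\le s_j^2$.*

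*(b) If $U_j=e_j^2$ or $U_j=e_jd_j$, and the weights $a_j\in[0,1]$ are functions of $\boldsymbol\eta$, then*

$$
\mathbb E\bigg|\frac1m\sum_{j=1}^m a_j\big(U_j-\mathbb E_{\boldsymbol\eta}[U_j]\big)\bigg|\le\delta_m .
$$

*Proof.* Let $A_j$ and $\tilde A_j$ be the averages over $i$ of

$$
\begin{aligned}
W_{ij}&:=|Y_{ij}-\theta_j|+|\beta_j(f(X_{ij})-\mu_j)|,\\
\tilde W_{ij}&:=|f(\tilde X_{ij})-\theta_j|+|\beta_j(f(\tilde X_{ij})-\mu_j)|.
\end{aligned}
$$

The marginal laws of $W_{ij}$ and $\tilde W_{ij}$ do not depend on $i$ or $j$. Both are square integrable, because $\beta_j^2\tau_j^2\le\sigma_j^2$ and $\mathbb E[\theta_j^2+\sigma_j^2]=\mathbb E[Y_{ij}^2]$. Since $|\lambda_j^*|\le|\beta_j|$ and $d_j=e_j-(\tilde Z_j^f-\theta_j)$, we have

$$
\max\{|e_j|,|d_j|\}\le A_j+\tilde A_j .
$$

Jensen's inequality now gives (a) with $s_j^2:=2\,\mathbb E_{\boldsymbol\eta}[W_{1j}^2+\tilde W_{1j}^2]$.

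For (b), let $U_j'$ be $U_j$ clipped to $[-K,K]$, and let $\phi_K(x):=(4x^2-K)_+$. Since $|U_j|\le4\max\{A_j^2,\tilde A_j^2\}$ and $\phi_K$ is convex,

$$
\mathbb E|U_j-U_j'|\le\mathbb E\big[\phi_K(A_j)+\phi_K(\tilde A_j)\big]\le\mathbb E\big[\phi_K(W_{11})+\phi_K(\tilde W_{11})\big]=:r(K).
$$

Square integrability gives $r(K)\to0$ as $K\to\infty$. Given $\boldsymbol\eta$, the variables $a_jU_j'$ are independent with variance at most $K^2$. The expectation in (b) is therefore at most $K/\sqrt m+2r(K)$. Take $\delta_m$ to be this bound at $K=m^{1/4}$. ∎

**Step 1: Compute the error of CURE.** Let $\xi_j:=e_jd_j-\mathbb E_{\boldsymbol\eta}[e_jd_j]$. Because $e_j$ is conditionally centered, $\mathbb E_{\boldsymbol\eta}[e_jd_j]=v_j-\tilde\gamma_j$. The loss on problem $j$ is $(e_j-b_j(\omega)d_j)^2$. Subtracting it from the summand of CURE in (2) cancels the term $b_j(\omega)^2d_j^2$ and leaves

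$$
\mathrm{CURE}(\omega)-\ell_m(\omega)=\frac1m\sum_{j=1}^m(v_j-e_j^2)+\frac2m\sum_{j=1}^m b_j(\omega)\,\xi_j . \tag{3}
$$

**Step 2: Remove the supremum.** Define $H_m(t):=m^{-1}\sum_{j}v_je^{-v_jt}\xi_j$. By (1), the last term of (3) equals $2\int_0^\infty e^{-\omega t}H_m(t)\,dt$. This remains true when some $v_j=0$ or when $\omega=\infty$, since the affected terms vanish on both sides. Apply Lemma B.1(b) to the first term of (3), and use $e^{-\omega t}\le1$ and Tonelli's theorem on the second:

$$
\mathbb E\Big[\sup_\omega\big|\mathrm{CURE}(\omega)-\ell_m(\omega)\big|\Big]\le\delta_m+2\int_0^\infty\mathbb E|H_m(t)|\,dt . \tag{4}
$$

**Step 3: Apply dominated convergence.** Fix $t>0$. Lemma B.1(b) with $a_j=tv_je^{-v_jt}\in[0,1]$ gives

$$
\mathbb E|H_m(t)|\le\delta_m/t .
$$

For a dominating function, Cauchy–Schwarz and Lemma B.1(a) give $\mathbb E_{\boldsymbol\eta}|\xi_j|\le2s_j\sqrt{v_j}$. Since $v_j\le s_j^2$ and $x^{3/2}e^{-x}\le1$ for $x\ge0$,

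$$
\mathbb E|H_m(t)|\le\frac2m\sum_{j=1}^m\mathbb E\big[s_j\,v_j^{3/2}e^{-v_jt}\big]\le2\,\mathbb E\big[s_1\min\{s_1^3,t^{-3/2}\}\big]=:g(t).
$$

For every $c\ge0$ we have $\int_0^\infty\min\{c^3,t^{-3/2}\}\,dt=3c$, so $\int_0^\infty g(t)\,dt=6\,\mathbb E[s_1^2]<\infty$. Thus the right side of (4) is at most

$$
\varepsilon_m:=\delta_m+2\int_0^\infty\min\{\delta_m/t,\,g(t)\}\,dt .
$$

This quantity does not depend on the sample sizes, and it tends to zero by dominated convergence. ∎

### B.2. Proof of Theorem 4.2

Let $\Delta:=\sup_\omega|\mathrm{CURE}(\omega)-\ell_m(\omega)|$. For every $\omega\in[0,\infty]$,

$$
\ell_m(\hat\omega)\le\mathrm{CURE}(\hat\omega)+\Delta\le\mathrm{CURE}(\omega)+\Delta\le\ell_m(\omega)+2\Delta .
$$

Minimizing over $\omega$, taking expectations and applying Proposition 4.1 proves the first display of the theorem.

For the second, note that $\ell_m(\infty)=\ell_m(\hat{\boldsymbol\theta}^{\mathrm{PT}})$. Also, $\hat\theta^{\mathrm{PAS}}_{j,0}$ equals $\tilde Z_j^f$ when $v_j>0$, and equals $\theta_j$ almost surely when $v_j=0$. Hence $\ell_m(0)\le\ell_m(\tilde{\boldsymbol Z}^f)$ almost surely. It follows that $\mathbb E[\min_\omega\ell_m(\omega)]$ is at most the Bayes risk of either baseline. ∎
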